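# The Exact Number of Averages Needed for Design-Adaptive Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolation methods aim to reach the minimax rate for a smooth regression function from a handful of local averages in any dimension, whereas local polynomial regression needs a large table of moments. In this paper, we determine exactly how many averages are needed when the design density is only known to be bounded above and below. We allow every rule that predicts at a point from $m$ sample averages, chosen in advance and read to a precision that may be much finer than their sampling error. For the Hölder space $C^{k,\alpha}$ on $[0,1]^d$, the minimax rate is attainable if and only if

$$m\ \ge\ \binom{d+k}{d}+\binom{d+2k}{d}.$$

This is the number used by local polynomial regression, and with one average fewer every rule loses a power of $n$. We also prove that a number of averages independent of $d$ suffices if and only if the density has smoothness at least $k+\alpha-1$. Moreover, under rough designs $m$ averages can exploit smoothness of order $m^{1/d}$ and no more. The main proof reduces the statistical question to Green's hyperplane restriction theorem. Finally, we give a counterexample to the rate stated for the extrapolated random tree under bounded densities.

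## 1. Introduction

Trees and kernel smoothers predict from a few counts and sums. When the regression function has smoothness $\beta=k+\alpha>1$, their bias must be corrected to reach the minimax rate $n^{-2\beta/(2\beta+d)}$ of Stone (1982). The classical correction is a local polynomial fit. It is *design-adaptive*, in that it needs no smoothness of the covariate density (Stone, 1982; Fan, 1992). However, its normal equations contain $\binom{d+k}{d}+\binom{d+2k}{d}$ distinct sample moments, which is already $1067$ for $d=10$ and $k=2$.

To avoid this cost, another line of work combines plain averages taken at several scales. Examples are jackknifed kernels (Schucany & Sommers, 1977), nearest neighbours with signed weights (Samworth, 2012), multiscale nearest neighbours (Okuno & Shimodaira, 2020), and debiased Mondrian forests (Cattaneo et al., 2025). The number of scales does not depend on $d$, but the guarantees require a smooth density. It is $\beta$-Hölder in Okuno & Shimodaira (2020) and $(\beta-1)$-Hölder in Cattaneo et al. (2025).

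Cai et al. (2023) proposed the *extrapolated random tree for regression* (ERTR), which needs only $2(k+1)$ counts and sums. They stated the minimax rate, up to a logarithm, for every density bounded above and below. Such a method would have the advantages of both approaches. This raises a question that goes beyond trees: **can a design-adaptive estimator use fewer averages than a local polynomial?**

Existing lower bounds do not answer this question. Fan (1992) exhibits the design bias of the Nadaraya–Watson estimator, which leaves other methods open. Recent bounds for rough designs (Aronow & Lopatto, 2026; Hou & Li, 2026) concern unrestricted estimators of variances and treatment effects. For the regression function itself, roughness does not change the unrestricted minimax rate. Access to data through averages is the subject of statistical query learning (Kearns, 1998; Feldman et al., 2017) and compressive learning (Gribonval et al., 2021). To our knowledge, neither literature gives a lower bound for the present problem.

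We show that the answer is no. The contributions are the following.

(i) We prove that the number of moments in local polynomial regression is exactly optimal. The lower bound allows arbitrary functions of $(X,Y)$ to be averaged, arbitrary nonlinear post-processing, and randomization.

(ii) We show that density smoothness $\beta-1$ is necessary and sufficient for a dimension-free number of averages. We also find the order of smoothness at which $m$ averages saturate.

(iii) We show that ERTR has first-order bias under a fixed bounded density, even for a linear regression function.

## 2. Methodology

Section 2.1 fixes the notation. Section 2.2 defines the class of rules under study, and Section 2.3 gives three examples.

### 2.1. Preliminaries

We observe $n$ i.i.d. copies of $(X,Y)\in\mathcal X\times[-1,1]$, where $\mathcal X=[0,1]^d$. Let $f(x)=\mathbb E(Y\mid X=x)$ and let $p$ be the density of $X$. The excess least squares risk of $\hat f$ is $\|\hat f-f\|^2_{L_2(\mathrm P_X)}$.

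For $\gamma>0$, let $l$ be the largest integer strictly below $\gamma$. The norm $\|\cdot\|_{C^\gamma}$ is the maximum of the sup norms of the partial derivatives of order at most $l$ and the $(\gamma-l)$-Hölder seminorms of those of order $l$. Throughout, $\beta=k+\alpha$ with an integer $k\ge1$ and $\alpha\in(0,1]$. The model $\mathcal M(\beta,0)$ consists of all distributions with

$$\|f\|_{C^\beta}\le1,\qquad 1/2\le p\le2 .$$

For $\gamma>0$, the submodel $\mathcal M(\beta,\gamma)$ also requires $\|p\|_{C^\gamma}\le2$.

Let $\mathcal P_j$ be the space of polynomials in $d$ variables of degree at most $j$, and put

$$N_j:=\dim\mathcal P_j=\binom{d+j}{d}.$$

For a polynomial $H$, $\|H\|$ is its largest coefficient in absolute value. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions refer to Lebesgue measure. Let $\mu$ be the uniform distribution on $\mathcal X\times\{-1,1\}$, and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. Constants in $\lesssim$ do not depend on $n$.

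### 2.2. Rules Built from Averages

**Definition 2.1.** An *$m$-average rule with precision $\tau>0$* assigns to each $x\in\mathcal X$ bounded functions $\psi_1,\dots,\psi_m$ on $\mathcal X\times[-1,1]$ and a map $\Phi:\mathbb R^m\to\mathbb R$. It predicts $\hat f(x)=\Phi(Z_1,\dots,Z_m)$, where

$$Z_i=\frac1n\sum_{l=1}^n\psi_i(X_l,Y_l)+\tau\,\frac{\|\psi_i\|_\mu}{\sqrt n}\,\xi_i \tag{1}$$

and the $\xi_i$ are independent standard normal variables. The $\psi_i$ and $\Phi$ may depend measurably on $x$, on $n$, on the model, and on a random seed independent of the data.

The last term in (1) is a reading error, of size $\tau$ relative to the scale $\|\psi_i\|_\mu/\sqrt n$ of the sampling error. Some such term is needed for the count to have a meaning. Otherwise one could round many functions to integers and store them in separate blocks of digits of a single $\psi$. Our lower bounds hold even when $\tau$ tends to zero polynomially, and our upper bounds hold for $\tau=1$.

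We study

$$\mathfrak R_n(m,\tau;\beta,\gamma):=\inf_{\hat f}\ \sup_{\mathrm P\in\mathcal M(\beta,\gamma)}\mathbb E\|\hat f-f\|^2_{L_2(\mathrm P_X)},$$

where the infimum is over all $m$-average rules with precision $\tau$. This quantity is nonincreasing in $m$ and nondecreasing in $\tau$.

### 2.3. Three Examples

Grow a tree by repeatedly halving each cell along a randomly chosen longest edge, and let $A(x)$ be the leaf containing $x$. Following Cai et al. (2023), define the homothetic cells $A_r(x)=x+r(A(x)-x)$. Let $r_i=i/V$ for $1\le i\le V$, where $V\ge k+1$. Take weights with

$$\sum_i a_i=1,\qquad \sum_i a_ir_i^{\,l}=0\quad(1\le l\le k). \tag{2}$$

**ERTR** predicts $\sum_ia_i\bar Y_i$, where $\bar Y_i$ is the mean response in $A_{r_i}(x)$. Its weights come from a least squares fit in $r$ and satisfy (2). It is a function of $2V$ averages.

**The extrapolated ratio** uses two averages, those of $yK_x(z)$ and $K_x(z)$, where

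$$K_x=\sum_ia_i\,\mathbf 1_{A_{r_i}(x)}/|A_{r_i}(x)|.$$

It returns their ratio, so it is a Nadaraya–Watson estimator with a higher-order kernel.

**The local polynomial** on a cubic leaf of side $h$ puts $t=(z-x)/h$ and averages

$$h^{-d}\mathbf 1_{A(x)}(z)\,t^\nu y\quad(|\nu|\le k),\qquad h^{-d}\mathbf 1_{A(x)}(z)\,t^\nu\quad(|\nu|\le2k).$$

It solves the resulting normal equations and returns the intercept.

In the last two rules we clip the output to $[-1,1]$, and set it to $0$ when it is undefined.

## 3. Theoretical Results

Section 3.1 contains the main theorem. Sections 3.2 and 3.3 treat smooth densities and saturation, and Section 3.4 returns to ERTR.

### 3.1. The Exact Number of Averages

**Theorem 3.1.** *Let $d\ge1$, $\beta=k+\alpha>1$, and $m^*:=N_k+N_{2k}$.*

*(i) $\mathfrak R_n(m^*,1;\beta,0)\lesssim n^{-2\beta/(2\beta+d)}$.*

*(ii) There is $\eta=\eta(d,\beta)>0$ such that, for all sufficiently large $n$,*

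$$\mathfrak R_n(m^*-1,\,n^{-\eta};\,\beta,\,\eta)\ \ge\ n^{-\frac{2\beta}{2\beta+d}+\eta}.$$

Part (i) is the classical guarantee for local polynomials, and part (ii) is the new result. Since $\mathcal M(\beta,\eta)\subset\mathcal M(\beta,0)$, it applies to bounded densities. It also shows that continuity of the density does not help. In dimension one, for instance, the five sums of local linear regression cannot be replaced by any four.

The bound also covers stable rules that read their averages exactly. Suppose that $\Phi$ is Lipschitz, changing by at most $n^{-\beta/(2\beta+d)+\eta}$ per unit $\|\psi_i\|_\mu/\sqrt n$ of its $i$-th argument. Then the reading error with $\tau=n^{-\eta}$ moves the prediction by only $O(n^{-\beta/(2\beta+d)})$ in root mean square.

The proof explains the value of $m^*$. When $f$ is close to a polynomial $q$, the only averages insensitive to the design are residual moments $u(X)(Y-q(X))$. An accurate rule must have such moments in the span of its $\psi_i$ for most $q$. To reproduce polynomials under most designs, the window $u$ must range over a space of dimension $N_k$. The local polynomial uses the same windows for every $q$. A general rule may let them depend on $q$, and the algebraic part of the proof shows that this saves nothing.

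### 3.2. Smooth Design Densities

**Theorem 3.2.** *Let $\gamma\ge0$.*

*(i) If $\gamma\ge\beta-1$, then $\mathfrak R_n(2,1;\beta,\gamma)\lesssim n^{-2\beta/(2\beta+d)}$.*

*(ii) If $j\ge1$ is an integer with $j+\gamma<\beta$, then there is $\eta>0$ such that, for all sufficiently large $n$,*

$$\mathfrak R_n(N_j,\,n^{-\eta};\,\beta,\gamma)\ \ge\ n^{-\frac{2\beta}{2\beta+d}+\eta}.$$

Part (i) follows from the usual higher-order kernel argument. Part (ii) with $j=1$ shows that at least $d+2$ averages are needed as soon as $\gamma<\beta-1$. Hence the condition $\gamma\ge\beta-1$, which appears as an assumption in Cattaneo et al. (2025), is exactly the condition for a dimension-free number of averages.

### 3.3. Saturation

The exponent $\eta$ above comes from a compactness argument. For very smooth targets the loss can be made explicit.

**Theorem 3.3.** *Let $m\ge1$ and let $D$ satisfy $N_D\ge2m$. For every $\beta>1$ and all sufficiently large $n$,*

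$$\mathfrak R_n\big(m,\,n^{-1/(160dD)};\,\beta,0\big)\ \ge\ n^{-1+\frac1{80dD}}.$$

For fixed $d$ and large $m$ we may take $D\asymp m^{1/d}$, while Theorem 3.1(i) applies with $k\asymp m^{1/d}$. The best risk exponent available to $m$ averages, over all degrees of smoothness, is therefore $1-\Theta(m^{-1/d})$.

### 3.4. A Counterexample for ERTR

Let $f_{\mathrm{P,E}}(x)=\sum_ia_i\,\mathbb E(Y\mid X\in A_{r_i}(x))$ be the population version of ERTR.

**Proposition 3.4.** *Fix $V$ and weights satisfying (2), and let $f(x)=x_1$. There is a density $1/2\le p\le3/2$ such that, for every sufficiently large depth $J$ and every realization of the tree,*

$$\|f_{\mathrm{P,E}}-f\|_{L_2(\mathrm P_X)}\gtrsim 2^{-J/d}/J .$$

Proposition A.6 of Cai et al. (2023) asserts the bound $O(2^{-J\beta/d})$, so it fails in the stated generality. At the depth used to prove their Theorem 3.1, the sampling error is $O(2^{-J\beta/d})$ with high probability by their Proposition A.7. The excess risk at that depth is then at least $n^{-2/(2\beta+d)}$, up to logarithms. The gap lies in the proof of their Proposition 2.4. There the Taylor coefficients are integrals against $p(x+r(z-x))$ and so depend on $r$. This issue does not arise under the uniform design.

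## 4. Conclusion

We have shown that design adaptivity has an exact price, namely the $N_k+N_{2k}$ moments of local polynomial regression. A dimension-free number of averages suffices precisely when the density is at most one order less smooth than the regression function.

Our lower bounds concern a fixed number of averages chosen before the data are seen. They do not cover data-dependent neighbourhoods, multi-pass algorithms, or forests whose size grows with $n$. The corresponding count for sequentially chosen averages, and the best exponent for each $m<m^*$, remain open.

---

Appendix A states the three propositions behind the lower bounds. Appendix B contains all proofs.

## A. Error Analysis

### A.1. Accurate Rules Contain Orthogonal Moments

The lower bounds use $Y\in\{-1,1\}$. Every $\psi$ then has the form $\psi(z,y)=\phi(z)+y\,u(z)$, and $\|\psi\|_\mu^2=\|\phi\|_2^2+\|u\|_2^2$. Fix $x$ and the seed, and let $\Psi\subset L_2(\mu)$ be the span of $\psi_1,\dots,\psi_m$.

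Consider bounded functions $f_0,p_0$ and two finite families $(g_i)$ and $(e_l)$ of bounded functions, with disjoint index sets. For a vector $\theta$ put $g_\theta=\sum_i\theta_ig_i$ and $e_\theta=\sum_l\theta_le_l$. Assume that, whenever $\|\theta\|_\infty\le1$, the function $p_0+e_\theta$ is a density bounded by $2$ and $|f_0+g_\theta|\le1$. Let $\mathrm P_\theta$ have this design density and this regression function. Write $\bar g=\sum|g_i|$ and $\bar e=\sum|e_l|$.

**Proposition A.1.** *Suppose that*

$$\sqrt n\,\|\bar g\bar e\|_2+\|\bar g+\bar e\|_\infty^{1/2}\le\tau/(8m), \tag{3}$$

*and that the mean squared error at $x$, averaged over $\theta$ uniform on $\{\|\theta\|_\infty\le1\}$, is at most $\varepsilon^2$. Then there is $\psi=\phi+yu\in\Psi$ such that, for all $i$ and $l$,*

$$\|\psi\|_\mu\le\frac{16m\varepsilon\sqrt n}{\tau},\qquad\Big|\int up_0g_i-g_i(x)\Big|\le16\varepsilon,\qquad\Big|\int(\phi+uf_0)e_l\Big|\le16\varepsilon .$$

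The second inequality says that $u$ is an almost unbiased window. The third is approximate orthogonality to the design in the sense of Neyman (1959). The passage from two-point bounds to a linear functional by duality follows the idea of Donoho (1994).

### A.2. Windows Are Not Annihilated by Polynomials

We use the Remez inequality of Brudnyi & Ganzburg (1973). For a cube $Q\subset\mathbb R^N$, an integer $D\ge1$, and a nonzero polynomial $H$ of degree at most $D$,

$$\big|\{z\in Q:|H(z)|\le\delta\sup\nolimits_Q|H|\}\big|\le4N\delta^{1/D}|Q|. \tag{4}$$

Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[1/4,3/4]^d$ and is supported in $[1/8,7/8]^d$. Let $\chi_Q$ be its rescaled copy on a cube $Q$. Fix also a smooth nonnegative function, supported in $[-1,1]^d$, whose integer translates sum to $1$. These translates, dilated by $s$ and shifted by any common vector, are called the *bumps of mesh $s$*. Each has integral $s^d$. Put $\kappa_D:=2D+d(2D+2)$.

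**Proposition A.2.** *Let $D\ge1$, let $I$ be a unit cube containing $0$, and let $\Lambda$ be sufficiently large in terms of $d$ and $D$. Let $\mathcal C$ be the set of bumps of mesh $\Lambda^{-2D-2}$ whose support meets that of $\chi_I$. Suppose that $\|v\|_{L_2(I)}\le\Lambda$ and that $\int v\chi_I\sum_{b\in\mathcal C}p_b\,b\ge1/2$ for some numbers $|p_b|\le2$. Then*

$$\max_{b\in\mathcal C}\Big|\int vHb\Big|\gtrsim\Lambda^{-\kappa_D}\|H\|\qquad\text{for all }H\in\mathcal P_D,$$

*with a constant depending only on $d$ and $D$.*

### A.3. Counting Orthogonal Moments

**Proposition A.3.** *Let $\mathbb K$ be an infinite field, $\mathbf M$ a torsion-free module over $\mathbb K[t_1,\dots,t_d]$, and $\mathbf\Psi\subset\mathbf M\times\mathbf M$ a finite-dimensional $\mathbb K$-subspace. Let $j\ge1$ and $l\ge0$. Suppose that*

$$\dim\{(v,w)\in\mathbf\Psi:\ w+qv=0\}\ge N_l \tag{5}$$

*for a Zariski-dense set of $q\in\mathcal P_j(\mathbb K)$. Then $\dim\mathbf\Psi\ge N_l+N_{l+j}$.*

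We derive this from the following theorem (Green, 1989; Bruns & Herzog, 1998, Theorem 4.2.12). Related extensions to hypersurfaces and to modules are due to Herzog & Popescu (1998) and Greco (2014).

**Green's theorem.** *Let $S$ be a polynomial ring over an infinite field, and let $W$ be a subspace of the space $S_D$ of forms of degree $D$. Suppose that $W$ has codimension $\sum_{e=i}^D\binom{c_e}{e}$, where $c_D>\dots>c_i\ge i\ge1$. Then, for a general linear form $\ell$,*

$$\dim S_D/(W+\ell S_{D-1})\le\sum_{e=i}^D\binom{c_e-1}{e}.$$

## B. Proofs

### B.1. Proofs Related to Appendix A

*Proof of Proposition A.1.* The $\mu$-density of $\mathrm P_\theta$ is $F_\theta=(p_0+e_\theta)(1+y(f_0+g_\theta))$. Let $\|\delta\|_{\ell_1}\le1/4$, and suppose that $\theta$ and $\theta+\delta$ both lie in the parameter cube. Put

$$\Delta=F_{\theta+\delta}-F_\theta,\qquad \dot F_\delta=e_\delta+y(f_0e_\delta+p_0g_\delta).$$

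Then $|\Delta|\le2(\bar g+\bar e)$, and $\Delta-\dot F_\delta=y(e_{\theta+\delta}g_{\theta+\delta}-e_\theta g_\theta)$ is bounded in absolute value by $2\bar g\bar e$.

Couple the samples from $\mathrm P_\theta$ and $\mathrm P_{\theta+\delta}$ maximally, one observation at a time. For one coupled pair, the difference of the two values of $\psi_i$ has mean $\langle\psi_i,\Delta\rangle_\mu$ and second moment at most $2\int\psi_i^2|\Delta|\,d\mu$. The expected absolute difference of the two sample means is therefore at most

$$\|\psi_i\|_\mu\Big(\|\mathrm{pr}_\Psi\Delta\|_\mu+\sqrt{2\|\Delta\|_\infty/n}\Big),$$

where $\mathrm{pr}_\Psi$ is the orthogonal projection onto $\Psi$. The total variation distance between $\mathcal N(a,\sigma^2)$ and $\mathcal N(a',\sigma^2)$ is at most $|a-a'|/\sigma$. Coordinates with $\|\psi_i\|_\mu=0$ vanish almost surely. By (1) and (3), the two laws of $(Z_1,\dots,Z_m)$ are thus at total variation distance at most

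$$\frac{m\sqrt n}{\tau}\|\mathrm{pr}_\Psi\dot F_\delta\|_\mu+\frac14 .$$

Define the norm

$$N(\delta)=\|\delta\|_{\ell_1}+\frac{m\sqrt n}{\tau}\|\mathrm{pr}_\Psi\dot F_\delta\|_\mu .$$

If $N(\delta)\le1/4$, the distance above is at most $1/2$. Le Cam's two-point inequality then shows that the mean squared errors at $\theta$ and $\theta+\delta$ sum to at least $g_\delta(x)^2/4$. For uniform $\theta$, the point $\theta+\delta$ stays in the cube with probability at least $7/8$. Integrating over $\theta$ gives $2\varepsilon^2\ge\frac7{32}g_\delta(x)^2$, so $|g_\delta(x)|\le4\varepsilon$.

By homogeneity, $|g_\delta(x)|\le16\varepsilon N(\delta)$ for every $\delta$. Apply the Hahn–Banach theorem on the direct sum of $\ell_1$ and $\Psi$. It gives a vector $c$ with $\|c\|_\infty\le16\varepsilon$, and $\psi=\phi+yu\in\Psi$ with $\|\psi\|_\mu\le16m\varepsilon\sqrt n/\tau$, such that

$$g_\delta(x)=c^\top\delta+\langle\psi,\dot F_\delta\rangle_\mu=c^\top\delta+\int up_0g_\delta+\int(\phi+uf_0)e_\delta$$

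for all $\delta$. Taking coordinate vectors for $\delta$ finishes the proof. □

*Proof of Proposition A.2.* Let $s_0=\Lambda^{-2D-2}$ and $\|H\|=1$. All $b\in\mathcal C$ are supported in $I$. Let $t_b$ be the centre of $b$ and put $v_b=\int vb$. For $F=\chi_I$ and for $F=H$, the Lipschitz bound on $F$ gives

$$\sum_{b\in\mathcal C}\Big|\int vFb-F(t_b)v_b\Big|\lesssim s_0\Lambda. \tag{6}$$

With $F=\chi_I$, the hypothesis yields $\sum|v_b|\ge1/5$.

Put $\delta=c\Lambda^{-2D}$ with a small constant $c$. For large $\Lambda$, the bumps with $|H(t_b)|\le\delta$ are supported in $\{t\in I:|H(t)|\le2\delta\}$. Since $\sup_I|H|\gtrsim1$, (4) bounds the measure of this set by $(10\Lambda)^{-2}$ when $c$ is small. By Cauchy–Schwarz, these bumps contribute at most $1/10$ to $\sum|v_b|$. Hence (6) with $F=H$ gives

$$\sum_{b\in\mathcal C}\Big|\int vHb\Big|\ge\delta/10-O(s_0\Lambda)\ge\delta/20 .$$

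Dividing by $|\mathcal C|\lesssim s_0^{-d}$ proves the claim. □

*Proof of Proposition A.3.* For a subspace $W\subset\mathbb K[t]$ and $q\neq0$, write $(W:q)=\{H:qH\in W\}$. We first show that, for $i\ge1$,

$$\dim W<N_i\ \Longrightarrow\ \dim(W:\ell)<N_{i-1}\quad\text{for some $\ell$ of degree one.} \tag{7}$$

Enlarge $W$ so that $\dim W=N_i-1$. Homogenize it in a sufficiently large degree $D>i$, so that $W\subset S_D$ with $S=\mathbb K[t_0,\dots,t_d]$. Its codimension is

$$N_D-N_i+1=\sum_{e=i+1}^D\binom{d-1+e}{e}+\binom ii .$$

Green's theorem gives a linear form $\ell$, not proportional to $t_0$, such that

$$\dim S_D/(W+\ell S_{D-1})\le\sum_{e=i+1}^D\binom{d-2+e}{e}=(N_D-N_{D-1})-(N_i-N_{i-1}).$$

The left side equals $N_D-N_{D-1}-\dim W+\dim(W\cap\ell S_{D-1})$. Thus $\dim(W\cap\ell S_{D-1})\le N_{i-1}-1$. Setting $t_0=1$ gives (7).

Now consider $\mathbf\Psi$. The maps $(v,w)\mapsto w+qv$ on $\mathbf\Psi$ take values in a fixed finite-dimensional space, and their matrices are affine in $q$. So (5) is a Zariski-closed condition, and it holds for every $q\in\mathcal P_j(\mathbb K)$.

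Let $W$ be the image of $\mathbf\Psi$ under $(v,w)\mapsto w$. By (5) with $q=0$, this projection has a kernel of dimension at least $N_l$. It remains to show that $\dim W\ge N_{l+j}$.

The components of the elements of $\mathbf\Psi$ generate a finitely generated torsion-free module, which embeds in some $\mathbb K[t]^e$. For large $D'$, the module map $(H_1,\dots,H_e)\mapsto\sum_it_1^{iD'}H_i$ is injective on $W$. We use it to regard $W$ as a subspace of $\mathbb K[t]$.

Let $q\ne0$. By torsion-freeness, the space in (5) projects injectively into $W$, and its image consists of multiples of $q$. Hence $\dim(W:q)\ge N_l$ for all nonzero $q\in\mathcal P_j(\mathbb K)$. If $\dim W<N_{l+j}$, then $j$ applications of (7) would give $\dim(W:\ell_1\cdots\ell_j)<N_l$, a contradiction. □

### B.2. Proofs of the Lower Bounds in Sections 3.1 and 3.2

Let $\mathcal X_1=[1/4,1/2]^d$. Fix a smooth function $\zeta$ that equals $1$ on $\{z_1\le5/8\}$ and $0$ on $\{z_1\ge3/4\}$. Fix a smooth probability density $p_{\mathrm r}$ on $\mathcal X$ supported in $\{z_1>3/4\}$. For a bump $b$ put $b^\circ=b-p_{\mathrm r}\int b$, which has integral zero. For a function $\phi$ put $\bar\phi=\int\phi\,p_{\mathrm r}$.

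*Proof of Theorems 3.1(ii) and 3.2(ii).* We treat two cases together.

- **Case I** (Theorem 3.1): $j=l=k$.
- **Case II** (Theorem 3.2): $j$ and $\gamma$ are as given, and $l=0$.

In both cases $m=N_l+N_{l+j}-1$.

Suppose that the assertion fails for every $\eta>0$. Then it fails along a sequence $n\to\infty$ with $\eta=\eta_n\to0$. All limits below are along this sequence, and in Case I we set $\gamma=\eta_n$. Put

$$h=n^{-1/(2\beta+d)},\qquad L=\max(n^{\eta_n},\log n).$$

Then $L\to\infty$ and $L=n^{o(1)}$. For each $n$ there is an $m$-average rule with precision $\tau\ge1/L$ and risk at most $L^2h^{2\beta}$ on $\mathcal M(\beta,\gamma)$.

**Step 1: the prior.** Since $\beta-j-\gamma$ is eventually bounded away from zero, we can fix $\sigma>0$ such that $s:=n^{-\sigma}$ satisfies

$$h^{\beta-j-\gamma}\le s^{d+\gamma+2} \tag{8}$$

for large $n$. Put

$$\Lambda=L^{d+4},\qquad s_0=\Lambda^{-2k-2},\qquad \kappa=\big((\kappa_k+2)N_k+1\big)/\alpha .$$

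Choose integer powers of two $\rho\in[Lh,2Lh)$ and $R\in[\Lambda^\kappa,2\Lambda^\kappa)$. Note that $\Lambda$, $1/s_0$, $R$ and $\rho/h$ are all $n^{o(1)}$.

Partition $\mathcal X_1$ into cubes $Q$ of side $R\rho$ with centres $z_Q$, and partition these into cubes $I$ of side $\rho$. Let $b$ range over the *coarse* bumps, of mesh $\rho s_0$, and $b'$ over the *fine* bumps, of mesh $\rho s$. In both families keep only the bumps whose support meets $\mathcal X_1$. Define

$$f=c_0\Big(\zeta q+\rho^\beta\sum_I\theta_I\chi_I+(R\rho)^\beta\sum_Q\sum_{|\nu|\le k}\theta_{Q,\nu}\,\chi_Q\,\Big(\frac{z-z_Q}{R\rho}\Big)^\nu\Big),$$

$$p=1+\frac{c_0}{L}\sum_b\omega_b\,b^\circ+c_0\,s\,(\rho s)^\gamma\sum_{b'}\theta_{b'}\,b'^\circ .$$

Here $q\in\mathcal P_j$. Its coefficients, all the $\theta$'s and all the $\omega$'s are independent and uniform on $[-1,1]$. The one exception is that $\omega=0$ in Case II.

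For a small constant $c_0$ and large $n$, every such pair with $Y\in\{-1,1\}$ belongs to $\mathcal M(\beta,\gamma)$. This follows by scaling, because the supports in each family have bounded overlap. For the $\omega$-term in Case I, note that $L^{-1}(\rho s_0)^{-\gamma}\le L^{-1}n^\gamma\le1$, and that the constants are uniform in $\gamma\in(0,1]$.

**Step 2: reduction to one point.** For $x\in\mathcal X_1$, let $I\subset Q$ be the cubes containing it. The points for which $\chi_I(x)=1$ and $\chi_Q\equiv1$ on $I$ form a set of measure at least $16^{-d}$. Since $p\ge1/2$, one of these points has Bayes mean squared error $O(L^2h^{2\beta})$. Fix this $x$, together with its $I$ and $Q$.

Call the following parameters *active*: $\theta_I$, the $\theta_{Q,\nu}$, and the $\theta_{b'}$ for which the support of $b'$ meets $Q$. Fix the seed and all inactive $\theta$'s so that the conditional error is still $O(L^2h^{2\beta})$.

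Put $t=(z-x)/\rho$ and $a=\rho^j/L$. As polynomials in $z$, the functions $a\tilde q(t)$ with $\tilde q\in\mathcal P_j$ and $\|\tilde q\|\le1$ form a parallelepiped of diameter $O(1/L)$. Tile $\mathcal P_j$ by its translates. The tiles contained in $\{\|q\|\le1\}$ have total probability tending to one. So we can condition on one of them and keep the error $O(L^2h^{2\beta})$. Then

$$q=q_*+a\tilde q(t),$$

with $q_*$ fixed and $\tilde q$ uniform on $\{\|\tilde q\|\le1\}$.

Let $\varepsilon=C_1Lh^\beta$. Call $(\tilde q,\omega)$ *good* if the mean squared error at $x$, averaged over the active parameters, is at most $\varepsilon^2$. For a large constant $C_1$, Markov's inequality shows that

$$G_n:=\{\tilde q:\ \mathbb P_\omega((\tilde q,\omega)\text{ is good})\ge1/2\}$$

has probability at least $1/2$.

**Step 3: approximate residual moments.** Let $(\tilde q,\omega)$ be good. We apply Proposition A.1 to the active parameters, with $f_0,p_0$ obtained by setting them to zero. Here $\bar g\lesssim(R\rho)^\beta\mathbf 1_Q$ and $\bar e\lesssim s$. Since $\sqrt n\,h^{\beta+d/2}=1$, we have $\sqrt n\|\bar g\bar e\|_2\le s\,n^{o(1)}$. Thus (3) holds for large $n$, and we obtain $\psi=\phi+yu\in\Psi$.

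On $Q$ we have $p_0=p_\omega:=\sum_b(1+c_0\omega_b/L)\,b$. On the supports of the active fine bumps we have $f_0=f_*+c_0a\tilde q(t)$, where $f_*$ does not depend on $(\tilde q,\omega)$. On the support of $p_{\mathrm r}$ we have $f_0=0$. Put

$$\phi^*=(\phi-\bar\phi+uf_*)/(c_0a).$$

From now on we use the coordinate $t$. We multiply $u$ and $\phi^*$ by $\rho^d$, so that their integrals against test functions are unchanged. Now $I$ is a unit cube containing $0$, $Q$ has side $R$, and the two meshes are $s_0$ and $s$. Put $\lambda=R^{-\alpha}$. Proposition A.1 gives

$$\|u\|_2\lesssim\rho^{d/2}L\varepsilon\sqrt n\lesssim L^{2+d/2}=o(\Lambda),$$

$$\Big|\int up_\omega\chi_I-1\Big|\lesssim\varepsilon\rho^{-\beta}\lesssim L^{1-\beta}=o(1),$$

$$\Big|\int up_\omega\chi_Qt^\nu-\mathbf 1\{\nu=0\}\Big|\lesssim R^k\varepsilon(R\rho)^{-\beta}=o(\lambda)\qquad(|\nu|\le k),$$

$$\Big|\int(\phi^*+\tilde qu)\,b'\Big|\lesssim\frac{\varepsilon}{a\,s\,(\rho s)^\gamma}\lesssim L^2s^{d+1}\qquad(b'\text{ active}).$$

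For the third line, note that $(t/R)^\nu$ is a combination, with bounded coefficients, of the monomials centred at $z_Q$ in the prior. The fourth line uses (8).

Let $\Pi v=s^{-d}\sum_{b'}(\int vb')\,b'$, summed over the whole lattice of fine bumps. This operator has a symmetric nonnegative kernel of range $O(s)$ and preserves constants. Hence it is a contraction on $L_2$. For $F$ Lipschitz near $Q$, we have on and near $Q$

$$|\Pi F-F|\lesssim s\operatorname{Lip}(F),\qquad|\Pi(Fv)-F\,\Pi v|\lesssim s\operatorname{Lip}(F)\,\Pi|v| .$$

The functions $p_\omega\chi_I$, $p_\omega\chi_Qt^\nu$ and $\tilde q$ have Lipschitz constants at most $n^{o(1)}$ there. Define

$$\Gamma\psi=(v,w):=(\Pi u,\ \Pi\phi^*)\big|_Q .$$

The map $\Gamma$ is linear and does not depend on $(\tilde q,\omega)$. By the bounds above, for large $n$ every good $(\tilde q,\omega)$ admits $(v,w)\in\Gamma\Psi$ with

$$\|v\|_2\le\Lambda,\qquad\int vp_\omega\chi_I\ge\frac12,\qquad\max_{|\nu|\le k}\Big|\int vp_\omega\chi_Qt^\nu-\mathbf 1\{\nu=0\}\Big|\le\lambda, \tag{9}$$

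$$\|w+\tilde qv\|_2\le n^{-\sigma/2}. \tag{10}$$

**Step 4: many independent windows.** We claim that for large $n$ and every $\tilde q\in G_n$ there are $(v_i,w_i)\in\Gamma\Psi$, $1\le i\le N_l$, that satisfy (10), $\|v_i\|_2\le\Lambda$, and

$$\operatorname{dist}_{L_1(Q)}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)\ge R^{-\beta}. \tag{11}$$

In Case II we have $N_l=1$, and the claim follows from the second inequality in (9).

In Case I, fix a subspace $U\subset L_2(Q)$ with $\dim U<N_k$. Consider the event that some $v$ within $L_1$-distance $R^{-\beta}$ of $U$ satisfies (9). We show that its outer probability over $\omega$ is $o(1)$, uniformly in $U$. Since at least half of the $\omega$ are good for $\tilde q$, the pairs can then be chosen one after another.

Let $\mathcal C$ be the set of coarse bumps whose support meets that of $\chi_I$. They are supported in $I$, where $\chi_Q=1$. Condition on $(\omega_b)_{b\notin\mathcal C}$. The vector of moments in (9) is

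$$M(v,\omega)=Bv+\frac{c_0}L\sum_{b\in\mathcal C}\omega_bM_b(v),\qquad M_b(v)=\Big(\int v\,b\,t^\nu\Big)_{|\nu|\le k},$$

where $B$ is a fixed linear map. The seminorm $\|v\|_*=\|v\|_{L_1(I)}+\|Bv\|_\infty$ satisfies

$$\|M(v,\omega)\|_\infty\le\|v\|_*\le3R^k\|v\|_1 .$$

Let $\mathcal A$ be the set of $v$ within $L_1$-distance $R^{-\beta}$ of $U$ that satisfy (9) for at least one value of $(\omega_b)_{b\in\mathcal C}$. Each $v\in\mathcal A$ has $\|v\|_*\lesssim\Lambda$ by (9), and lies within $\|\cdot\|_*$-distance $3R^{k-\beta}=3\lambda$ of $U$. So $\mathcal A$ has an $O(\lambda)$-net for $\|\cdot\|_*$, contained in $\mathcal A$, of size $O((\Lambda/\lambda)^{N_k-1})$. On the event under study, some point $v$ of this net satisfies

$$\|M(v,\omega)-(1,0,\dots,0)\|_\infty\lesssim\lambda. \tag{12}$$

Fix a point $v$ of the net. By Proposition A.2, every unit vector of $\mathbb R^{N_k}$ has inner product of size $\gtrsim\Lambda^{-\kappa_k}$ with some $M_b(v)$. Choosing them successively, we find $N_k$ of these vectors whose determinant has absolute value $\gtrsim\Lambda^{-\kappa_kN_k}$. Integrating over the corresponding $N_k$ uniform variables $\omega_b$ shows that (12) has probability $\lesssim(\lambda L\Lambda^{\kappa_k})^{N_k}$.

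A union bound over the net now gives

$$O\big(\lambda\,\Lambda^{(\kappa_k+2)N_k}\big)=O(1/\Lambda),$$

by the choice of $\kappa$. This proves the claim.

**Step 5: passage to exact algebra.** We use a standard construction of non-archimedean asymptotics (Lightstone & Robinson, 1975). Fix a free ultrafilter $\mathcal U$ on our sequence of sample sizes. Call a real sequence $(c_n)$ *moderate* if

$$\lim_{\mathcal U}\frac{\log|c_n|}{\log n}\le0,$$

and *negligible* if this limit is negative, possibly $-\infty$. A moderate sequence that is not negligible has a moderate inverse along $\mathcal U$. So the moderate sequences modulo the negligible ones form a field $\mathbb K\supset\mathbb R$.

Let $\mathbf M$ be the space of sequences $v_n\in L_2(Q)$ with $\|v_n\|_2$ moderate, modulo those with $\|v_n\|_1$ negligible. The cube $Q$ depends on $n$, but it contains $I$ and has moderate side length. Therefore $\mathbf M$ is a $\mathbb K[t]$-module.

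*The module $\mathbf M$ is torsion-free.* Let $H_n\in\mathcal P_D$, $D\ge1$, represent a nonzero polynomial over $\mathbb K$. Then $\sup_Q|H_n|\gtrsim\|H_n\|$ is not negligible. Suppose that $\|H_nv_n\|_1\le n^{-2c}$ along $\mathcal U$ for some $c>0$. Then

$$\|v_n\|_1\le n^{-c}+\|v_n\|_2\,\big|\{t\in Q:|H_n(t)|\le n^{-c}\}\big|^{1/2},$$

which is negligible by (4).

Let $\mathbf\Psi\subset\mathbf M\times\mathbf M$ consist of the classes of the sequences $(v_n,w_n)\in\Gamma\Psi$ with moderate $L_2$ norms. It is a $\mathbb K$-subspace.

*We have $\dim\mathbf\Psi\le m$.* For each $n$, any $m+1$ elements of $\Gamma\Psi$ satisfy a real linear relation whose coefficients have maximum absolute value $1$. Along $\mathcal U$ this maximum is attained at a fixed index. The relation therefore remains nontrivial over $\mathbb K$.

*Condition (5) holds for the class $q$ of every sequence $\tilde q_n\in G_n$.* Take the pairs from Step 4. By (10), their $L_2$ norms are moderate and their classes satisfy $w_i+qv_i=0$. Suppose that $\sum c_iv_i=0$ in $\mathbf M$, with last nonzero coefficient $c_{i_0}\in\mathbb K$. Represent the later coefficients by zero. By (11), the representing sums have $L_1$ norm at least $|c_{i_0,n}|R^{-\beta}$, which is not negligible. So the $N_l$ classes are linearly independent.

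*These classes $q$ are Zariski-dense in $\mathcal P_j(\mathbb K)$.* Let $F$ be a nonzero polynomial over $\mathbb K$ in $N_j$ variables, represented by real polynomials $F_n$ of fixed degree. The set $G_n$ fills at least half of the cube $\{\|\tilde q\|\le1\}$. By (4), it contains a point $\tilde q_n$ with $|F_n(\tilde q_n)|\gtrsim\|F_n\|$. The class $q$ of this sequence has $F(q)\ne0$.

Proposition A.3 now gives $m\ge\dim\mathbf\Psi\ge N_l+N_{l+j}=m+1$, a contradiction. □

### B.3. Proofs of the Upper Bounds in Sections 3.1 and 3.2

Take a depth divisible by $d$ such that the leaves are cubes of side $h\asymp n^{-1/(2\beta+d)}$. Each function $\psi$ used by the local polynomial or the extrapolated ratio is $O(h^{-d})$ and supported on $A(x)$. Each $Z_i$ therefore estimates its expectation with mean squared error $O(1/(nh^d))=O(h^{2\beta})$.

*Proof of Theorem 3.1(i).* Write the normal equations as $\hat S\vartheta=\hat T$, and let $S$ and $T$ be the expectations of $\hat S$ and $\hat T$. Since $p\ge1/2$ and $t$ ranges over a unit cube containing $0$, the eigenvalues of $S$ are at least some $c=c(d,k)>0$. Taylor's theorem gives $T=S\vartheta^*+O(h^\beta)$, where $\vartheta^*$ is bounded and has intercept $f(x)$.

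On the event $\|\hat S-S\|_{\mathrm{op}}\le c/2$,

$$|\hat S^{-1}\hat T-\vartheta^*|\lesssim|\hat T-T|+\|\hat S-S\|_{\mathrm{op}}+h^\beta .$$

The complement has probability $O(h^{2\beta})$ by Chebyshev's inequality, and the clipped error is at most $2$. So the mean squared error is $O(h^{2\beta})$, uniformly in $x$. □

*Proof of Theorem 3.2(i).* For $H\in\mathcal P_k$, the Lebesgue average of $H$ over $A_r(x)$ is a polynomial in $r$ of degree at most $k$, with constant term $H(x)$. By (2), $\int K_xH=H(x)$.

Expand $f-f(x)$ to degree $k$ and $p$ to degree $k-1$ at $x$. The remainders are $O(|z-x|^\beta)$ and $O(|z-x|^{\beta-1})$, and $f-f(x)=O(|z-x|)$. Hence $(f-f(x))\,p=H+O(|z-x|^\beta)$ for some $H\in\mathcal P_k$ with $H(x)=0$. Since $\|K_x\|_1\lesssim1$,

$$\int K_xfp=f(x)\int K_xp+O(h^\beta),\qquad\int K_xp=p(x)+O(h^{\min(\gamma,1)}).$$

For large $n$, the observed denominator is thus at least $1/4$ outside an event of probability $O(h^{2\beta})$. The bound follows as in the preceding proof. □

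### B.4. Proof Related to Section 3.3

*Proof of Theorem 3.3.* Put $L=n^{1/(160dD)}$, $\Lambda=L^3$ and $\lambda=n^{-1/4}$. Suppose that, for arbitrarily large $n$, some $m$-average rule with precision $1/L$ has risk at most $L^2/n$ on $\mathcal M(\beta,0)$.

Let $I=\mathcal X_1$, and let $\mathcal C$ be the set of bumps of mesh $\Lambda^{-2D-2}/4$ whose support meets that of $\chi_I$. With the notation of Appendix B.2, use the prior

$$f=c_0\zeta q+\theta_0L^2n^{-1/2}\chi_I,\qquad p=1+n^{-1/8}\sum_{b\in\mathcal C}\theta_b\,b^\circ .$$

Here $q\in\mathcal P_D$, and its coefficients and the $\theta$'s are independent and uniform on $[-1,1]$. For small $c_0$ and large $n$, this prior is supported in $\mathcal M(\beta,0)$.

As in Step 2 above, fix a point $x$ with $\chi_I(x)=1$ and a seed such that the following holds. For a set $G$ of polynomials $q$ of probability at least $1/2$, the mean squared error at $x$, averaged over $\theta$, is $O(L^2/n)$.

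Condition (3) holds because $L^2n^{-1/8}+n^{-1/16}=o(1/L)$. For each $q\in G$, Proposition A.1 gives $\psi_q=\phi+yu\in\Psi$ with

$$\|\psi_q\|_\mu=o(\Lambda),\qquad\int u\chi_I\ge\frac12,\qquad\max_{b\in\mathcal C}\Big|\int(\phi-\bar\phi+c_0uq)\,b\Big|\le\lambda .$$

Cover the ball of radius $\Lambda$ in $\Psi$ by $O((\Lambda/\lambda)^m)$ sets of diameter $\lambda$. If $\psi_q$ and $\psi_{q'}$ lie in the same set, then $\max_b|\int u(q-q')b|\lesssim\lambda$. Apply Proposition A.2 after dilating by $4$ about $x$. It gives $\|q-q'\|\lesssim\lambda\Lambda^{\kappa_D}$.

Since $2\kappa_D+1\le13dD$, we have $\lambda\Lambda^{2\kappa_D+1}\le n^{-1/160}$. Comparing volumes and using $N_D\ge2m$, we obtain

$$\frac12\le\mathbb P(G)\lesssim(\Lambda/\lambda)^m(\lambda\Lambda^{\kappa_D})^{N_D}\le(\lambda\Lambda^{2\kappa_D+1})^m\longrightarrow0,$$

a contradiction. □

### B.5. Proof Related to Section 3.4

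*Proof of Proposition 3.4.* Let $\Omega\in\{2\pi,4\pi\}$, $\delta\in[0,1/2]$ and $\xi\in[0,1]$. Shrinking $[0,1]$ towards $\xi$ with ratio $r_i$ gives the interval of length $r_i$ centred at $c_i=(1-r_i)\xi+r_i/2$. Let $m_i$ be the mean of this interval under the density proportional to $1+\delta\cos(\Omega t)$. Put $B_{\Omega,\delta}(\xi)=\sum_ia_im_i-\xi$.

By (2), $B_{\Omega,0}=0$. Differentiating in $\delta$ gives

$$\partial_\delta B_{\Omega,\delta}(\xi)\big|_{\delta=0}=-\sum_i\frac{2a_i}{r_i\Omega^2}\,(\sin\vartheta_i-\vartheta_i\cos\vartheta_i)\,\sin(\Omega c_i),\qquad\vartheta_i=\Omega r_i/2 .$$

Each $\vartheta_i$ is a nonzero rational multiple of $\pi$. It is thus transcendental while its sine and cosine are algebraic, so $\sin\vartheta_i\ne\vartheta_i\cos\vartheta_i$. The terms have distinct nonnegative frequencies $\Omega(1-r_i)$ in $\xi$. Since $\sum a_i(1-r_i)=1$, some term of positive frequency has $a_i\ne0$. The derivative is therefore not identically zero. Fix a small $\delta>0$ for which both $B_{2\pi,\delta}$ and $B_{4\pi,\delta}$ have positive $L_2$ norm.

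For all large $l$, choose disjoint dyadic intervals $U_l\subset[0,1]$ of length $\asymp l^{-2}$. Set

$$p(z)=1+\delta\cos(2\pi2^lz_1)\quad\text{if }z_1\in U_l,$$

and $p=1$ elsewhere. This is a probability density.

At depth $J$, put $l=\lceil J/d\rceil$. The first side of every leaf is a dyadic interval of length $2^{-l}$ or $2^{1-l}$. So the slab $\{z_1\in U_l\}$ is a union of leaves. On each of them, $f_{\mathrm{P,E}}-f$ equals that side length times $B_{2\pi,\delta}(\xi)$ or $B_{4\pi,\delta}(\xi)$, where $\xi$ is the relative position of $x_1$ in the side. Integrating over the slab gives $\|f_{\mathrm{P,E}}-f\|^2_{L_2(\mathrm P_X)}\gtrsim4^{-l}l^{-2}$, which is the claim. □
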